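\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm, right=2.5cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}

\title{Spoiled Sandwiches: Completing Random Low CP-Rank Tensors When a Constant Fraction of Every Slice Is Corrupted}
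\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study low CP-rank tensor completion when an adversary, who sees both the tensor and the sampling pattern, overwrites some of the samples. The known polynomial time guarantees for exact recovery require the corrupted fraction to shrink polynomially with the rank, even if every entry is observed. We remove this dependence for tensors whose factor matrices have independent Gaussian or random sign entries. For such a tensor of size $n\times\cdots\times n$, order $3\le d\le n$, rank $r\le cn$ and arbitrary nonzero weights, we give an explicit nonadaptive pattern of $O(dn(r+\log n)+r^2\log^9 n)$ entries. With high probability, our algorithm recovers the tensor even if a small absolute constant fraction of the samples in every slice is corrupted. Its runtime is polynomial in $n$, the number of bits of accuracy, and the logarithm of the range of the weights. The main step repairs a few densely sampled slices jointly by a sum-of-squares relaxation, and it works under deterministic assumptions on the factors. The same guarantee for matrices would solve the planted sparse vector problem far beyond its conjectured computational threshold.
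\end{abstract}

\section{Introduction}

Suppose that we may choose which entries of a tensor $\calT\in\R^{n\times\cdots\times n}$ of order $d$ and CP-rank $r$ to measure. Haselby, Iwen, Karnik and Wang \cite{deli} showed that, under mild assumptions, a number of entries nearly linear in $n$ then suffices for efficient recovery. They sample a few slices densely (the bread), learn two factor matrices from these, and obtain the rest of the decomposition from a sparse set of further samples (the filling). Such a design has little redundancy, and an error in the bread reaches every entry of the output. Measured data, however, often contain gross errors in unknown and highly structured locations. It is therefore natural to ask how many wrong entries an efficient algorithm can survive when it sees barely more entries than the tensor has parameters. We show that for tensors with random factors the answer is a constant fraction of each slice, for all ranks up to a constant multiple of $n$.

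\subsection{Notation and Preliminaries}
We write a CP-decomposition as
\[\calT=\sum_{\ell=1}^r\lambda_\ell\, a^{(1)}_\ell\circ\cdots\circ a^{(d)}_\ell ,\]
where the $\lambda_\ell$ are the weights and $a^{(k)}_\ell$ is column $\ell$ of the factor matrix $A^{(k)}$. For matrices with $r$ columns, $[[A,B,C]]=\sum_\ell a_\ell\circ b_\ell\circ c_\ell$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ the operator norm, and $*$ the entrywise product. For a set $\Psi$ of positions, $\calT_\Psi$ agrees with $\calT$ on $\Psi$ and is zero elsewhere. A \emph{standard random matrix} has independent entries that are all standard Gaussian or all uniform on $\{\pm1\}$.

A \emph{slice} is the set of all positions that have a given index in a given mode. If $\Omega$ is the set of observed positions, we call $\Psi\subset\Omega$ \emph{$\epsilon$-sparse} when $|\Psi\cap\Sigma|\le\epsilon|\Omega\cap\Sigma|$ for every slice $\Sigma$. On $\Omega$ we observe
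\begin{equation}\label{eq:model}
\calM=\calT+\calN+\calS,\qquad \|\calN\|\le\nu,\qquad \text{the support of $\calS$ is $\epsilon$-sparse}.
\end{equation}
The noise $\calN$ and the corruption $\calS$ may depend on $\calT$ and $\Omega$ in any way, and the entries of $\calS$ may have any size. Erased samples can be treated as corrupted ones. Some limit for each slice is necessary, because an adversary who controls a whole slice controls a row of a factor matrix.

A matrix or vector with $h$ rows is \emph{$(\gamma,\rho)$-spread} if every submatrix formed from at most $\gamma h$ of its rows has operator norm at most $\rho$. Matrices $A,B,C$ with $n_1,n_2,n_3$ rows and $r$ unit columns are \emph{$K$-certifiable} if
\begin{equation}\label{eq:cert}
K\|\xi\|^4-n_1n_2n_3\sum_{i,j,k}\Big(\sum_{\ell=1}^r\xi_\ell A_{i\ell}B_{j\ell}C_{k\ell}\Big)^4
\end{equation}
is a sum of squares of polynomials in $\xi\in\R^r$. As in \cite{deli}, runtimes count operations on real numbers, and eigendecompositions and semidefinite programs of polynomial size count as polynomial time steps. Appendix~\ref{sec:runtime} discusses the precision needed in the latter.

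\subsection{Prior Results}
\subsubsection{Robust Low-Rank Matrix Recovery}
An incoherent matrix of low rank can be recovered from a constant fraction of errors if their locations are random \cite{clmw}. For adversarial locations, a matrix of rank $r$ and coherence $\mu$ can be recovered when an $O(1/(\mu r))$ fraction of each row and column is corrupted \cite{hkz,nnsaj}. This remains true when only a random subset of the entries is observed \cite{cgj}. If the column space is known and random, then $\ell_1$ regression corrects a constant fraction of adversarial errors \cite{ct}. The difficulty lies in learning that space from corrupted data.

\subsubsection{Tensor Completion and Robust Tensor Recovery}
With uniformly random samples, the standard efficient methods for tensor completion use about $n^{d/2}$ entries; see \cite{bm,ps}. Designed patterns do better. For coherence $\mu$, the algorithms of \cite{deli} use $O(\mu nr\log r+dnr)$ adaptive samples or $O(d\mu^2nr^2\log n+\mu nr\log^2n)$ nonadaptive samples, and their guarantees are for exact data. The Cross scheme \cite{cross} uses $O(nr+r^3)$ entries when $d=3$. Wedge sampling \cite{wedge} uses $\widetilde O(n)$ entries at fixed rank. The guarantees for these two methods cover additive noise but not gross errors. A designed pattern with outliers is studied in \cite{chqw} for the tubal rank.

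Adversarial errors have mostly been studied for fully observed tensors. For an order-$3$ tensor of multilinear rank $(r,r,r)$ and condition number $\kappa$, the method of \cite{dtmc} corrects an $O(1/(\mu^2\kappa r^3))$ fraction of each fiber. The fractions tolerated in \cite{ajsn}, for orthogonal CP-decompositions, and in \cite{clx}, whose budget is per slice like ours, also decay polynomially in $r$. The decomposition algorithms of \cite{mss,ss} tolerate large perturbations, but they return approximate components with an error that depends on the size of the perturbation.

\subsubsection{Jennrich's Algorithm}
Suppose $A$ and $B$ have full column rank and no two columns of $C$ are linearly dependent. Let $T_g$ and $T_{g'}$ be the matrices obtained by contracting the third mode of $[[A,B,C]]$ with independent Gaussian vectors $g$ and $g'$. Then the columns of $A$ are the eigenvectors of $T_gT_{g'}^\dagger$ with nonzero eigenvalues, and the other factors follow by linear algebra \cite{lra}. This procedure tolerates inverse polynomial perturbations \cite{gvx,bcmv}. Lemma~\ref{lem:jennrich} records the version that we use.

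\subsubsection{Sum-of-Squares Relaxations}
A \emph{pseudoexpectation} of degree $D$ for a system of polynomial equations $\{p_i=0\}$ is a linear functional $\pE$ on the polynomials of degree at most $D$ such that $\pE1=1$, $\pE f^2\ge0$ and $\pE(fp_i)=0$ whenever the degrees allow. Optimizing over these functionals is a semidefinite program. Certificates such as \eqref{eq:cert} come from \cite{bbhksz,bks}. The idea of requiring a certificate as a constraint on the unknowns comes from robust statistics \cite{kss,hl}.

\subsection{Main Contributions}
Our first result concerns a fully observed order-$3$ tensor, which may be very thin in its third mode. We assume that its factors are well spread and certifiable, that the first two factor matrices are well conditioned, and that the columns of the third have small pairwise correlations. We then correct a fraction of errors in every slice that depends on the constants in these assumptions, but not on the rank, the dimensions or the weights. The output is within $8\nu$ of the tensor. The assumptions hold with high probability for $n\times n\times n$ tensors with standard random factors and $r\le cn$. To our knowledge, no earlier polynomial time algorithm recovers such tensors to arbitrary accuracy from a fraction of adversarial errors that is independent of the rank.

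Our second result concerns completion. For standard random factors, $r\le cn$ and $3\le d\le n$, we give an explicit pattern of $O(dn(r+\log n)+r^2\log^9n)$ entries on which an absolute constant fraction of every slice can be corrected in polynomial time. For Gaussian factors and $\log n\le r\le n/\log^9n$, the number of samples and the corrupted fraction are both optimal up to constant factors. Our assumptions are stronger than those of \cite{deli}. This cannot be avoided, since bounded coherence alone does not allow a corrupted fraction of $1/r$.

The algorithms of \cite{deli} complete each slice of bread as a separate matrix. We show that a matrix algorithm with our guarantee would find planted sparse vectors in a regime where this is conjectured to be hard. Our algorithm instead repairs all of the bread at once. The key estimate says that the error of a sum-of-squares relaxation cannot concentrate on a sparse set of positions. Its proof uses the spread assumption only after pseudoexpectations have been taken. This matters because certifying that assumption appears to be hard when $r\gg\sqrt n$ \cite{cd}.

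Section~\ref{sec:three} treats fully observed order-$3$ tensors. Section~\ref{sec:main} gives the sampling pattern and the completion theorem for random factors. Section~\ref{sec:general} gives deterministic assumptions for completion and the comparison with matrices. The longer proofs are in the Appendix.

\section{Order-3 Tensors}\label{sec:three}
Let $\calT=\sum_{p=1}^r\lambda_p\,a_p\circ b_p\circ c_p\in\R^{n_1\times n_2\times n_3}$, where the factor matrices $A,B,C$ have unit columns, and suppose that every entry is observed.

An example shows what the adversary can do. Let $q=2^k$ divide $n$, label the indices in $[n]$ evenly by the elements of $\mathbb F_2^k$, and let $h_1,\ldots,h_q\in\{\pm1\}^n$ be the characters evaluated at these labels. The tensor $\sum_\ell h_\ell\circ h_\ell\circ h_\ell$ vanishes unless the three labels sum to zero, so its support is $1/q$-sparse. Its factors have orthogonal columns and coherence $1$. Thus a perfectly incoherent tensor of rank $r=q$ can be erased by corrupting a $1/r$ fraction of each slice. Now take $q$ to be a constant, and multiply this tensor entrywise by a rank one tensor with Gaussian factors. The result is a sparse corruption with $q$ rank one terms, each of which has Gaussian factors. Looking at the terms one at a time does not expose them, so we constrain the fourth moments of their linear combinations.

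Given parameters $\kappa,K\ge1$ and $\gamma\in(0,1]$, put
\begin{equation}\label{eq:params}
\rho=10^{-6}\kappa^{-16},\qquad J=\lceil1/\rho\rceil,\qquad \delta=\min\{\gamma^2,\rho^4/K\},\qquad \epsilon=\delta/302 .
\end{equation}
Our unknowns are weights $t_\ell$ and matrices $X,Y,Z$ with columns $x_\ell,y_\ell,z_\ell$ for $\ell\in[r]$. They define the tensor $\calX=\sum_\ell t_\ell\,x_\ell\circ y_\ell\circ z_\ell$. We impose the following constraints.
\begin{enumerate}
\item[(P1)] $\|x_\ell\|^2=\|y_\ell\|^2=\|z_\ell\|^2=1$ for all $\ell$.
\item[(P2)] $\kappa^{-2}I\preceq M^TM\preceq\kappa^2I$ and $MM^T\preceq\kappa^2I$, for $M=X$ and for $M=Y$.
\item[(P3)] $-\rho\le\langle z_\ell,z_k\rangle\le\rho$ for all $\ell\ne k$.
\item[(P4)] $X,Y,Z$ are $K$-certifiable.
\end{enumerate}
We turn these into polynomial equations by adding unknowns. Each scalar or matrix inequality $F\succeq0$ is written as $F=R^TR$ with its own matrix $R$. Constraint (P4) says that the polynomial \eqref{eq:cert} for $X,Y,Z$ has the same coefficients in $\xi$ as $\|R\,(\xi_\ell\xi_k)_{\ell\le k}\|^2$. We use pseudoexpectations of degree $D=C_1J$, where $C_1$ is a sufficiently large absolute constant.

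The algorithm alternates between discarding suspicious entries and solving a relaxed least squares problem. The rule for discarding is the one introduced for matrices in \cite{ypcc} and used for tensors in \cite{clx}.

\begin{algorithm}[H]
\caption{Repairing an Order-$3$ Tensor}\label{alg:repair}
\textbf{Inputs:} $\calM$, the parameters $r,\kappa,\gamma,K$, a bound $\Lambda\ge\|\lambda\|$, and $\nu>0$
\begin{algorithmic}[1]
\State $\widehat\calT\gets0$
\For{$\lceil\log_2(\kappa\Lambda/\nu)\rceil$ rounds}
\State In each slice $\Sigma$, mark the $\lfloor301\epsilon|\Sigma|\rfloor$ positions where $|\calM-\widehat\calT|$ is largest.
\State Let $\Psi$ be the set of positions that are marked in all three of their slices.
\State Let $\calM'$ equal $\widehat\calT$ on $\Psi$ and $\calM$ elsewhere.
\State Find a pseudoexpectation for (P1)--(P4) that minimizes $\pE\|\calX-\calM'\|^4$ to within $\nu^4$.
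\State $\widehat\calT\gets\pE\calX$
\EndFor
\State \Return $\widehat\calT$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:repair}
Let $\rho$ and $\epsilon$ be as in \eqref{eq:params}, and assume that
\begin{enumerate}
\item[(a)] $A$, $B$ and each column of $C$ are $(\gamma,\rho)$-spread,
\item[(b)] the $r$ singular values of $A$, and those of $B$, lie in $[1/\kappa,\kappa]$,
\item[(c)] $|\langle c_p,c_q\rangle|\le\rho$ for all $p\ne q$,
\item[(d)] $A,B,C$ are $K$-certifiable.
\end{enumerate}
Then, for every $\calM$ that satisfies \eqref{eq:model}, the output of Algorithm~\ref{alg:repair} satisfies
\[\|\widehat\calT-\calT\|\le8\nu .\]
For fixed $\kappa,\gamma,K$, the runtime is polynomial in $n_1n_2n_3$ and $\log(2+\Lambda/\nu)$.
\end{theorem}

Assumptions (a), (b) and (c) are quantitative counterparts of the coherence, full rank and Kruskal rank assumptions in \cite{deli}. Nothing is assumed about the relative sizes of the weights. If $\calN=0$, then $\nu$ can be any positive number and serves as the target accuracy.

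By Lemma~\ref{lem:random}, standard random factors with normalized columns satisfy (a)--(d) with high probability, with absolute constants $\kappa,\gamma,K$, when $n_1=n_2=n_3=n$ and $r\le cn$. In that case $\epsilon$ is an absolute constant. The same lemma covers tensors with only polylogarithmically many mode-$3$ slices, and this is what makes the theorem useful for completion.

\section{Main Results}\label{sec:main}
Now let $\calT$ have order $d$ and size $n\times\cdots\times n$. Our pattern has three integer parameters $m,w,s$, which must satisfy
\begin{equation}\label{eq:balance}
m\mid w,\qquad w\le n,\qquad s\le n,\qquad w^2s\ge dnm .
\end{equation}
Put $Q_1=Q_2=[w]$, $Q_3=[s]$, and $Q_k=\{1\}$ for $k\ge4$. The \emph{bread} is $Q_1\times\cdots\times Q_d$, which we regard as a $w\times w\times s$ array. Split $[w]$ into $w/m$ consecutive \emph{blocks} of length $m$, and write $\langle i\rangle_q$ for the element of $[q]$ that is congruent to $i$ modulo $q$.

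The \emph{filling} has one fiber segment $\Omega_{k,i}$ for each mode $k$ and each index $i\in[n]\setminus Q_k$. Let $k'=2$ if $k=1$, and let $k'=1$ otherwise. Then $\Omega_{k,i}$ consists of the $m$ positions $(i_1,\ldots,i_d)$ for which
\[i_k=i,\qquad i_{k'}\text{ lies in block number }\langle i\rangle_{w/m},\qquad i_j=\langle i\rangle_{|Q_j|}\ \text{ for } j\notin\{k,k'\}.\]
The pattern $\Omega$ is the union of the bread and the filling. The last inequality in \eqref{eq:balance} provides at least as much bread as filling. Without it, the adversary could spend the budget that comes with the filling on destroying the bread.

\begin{algorithm}[H]
\caption{Completing a Corrupted Sandwich for Order-$d$ Tensors}\label{alg:complete}
\begin{algorithmic}[1]
\State Apply Algorithm~\ref{alg:repair} to the bread.
\State Apply Jennrich's algorithm (Lemma~\ref{lem:jennrich}) to the result to get the rows $Q_k$ of $\widehat A^{(k)}$ for $k=1,2,3$.
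\State For $k\ge4$, set every entry in the first row of $\widehat A^{(k)}$ to $1$.
\For{$k\in[d]$ and $i\in[n]\setminus Q_k$}
\State Set row $i$ of $\widehat A^{(k)}$ to a vector $f\in\R^r$ that minimizes
\[\sum_{(i_1,\ldots,i_d)\in\Omega_{k,i}}\Big|\calM_{i_1,\ldots,i_d}-\sum_{\ell=1}^rf_\ell\prod_{j\ne k}\widehat A^{(j)}_{i_j,\ell}\Big| .\]
\EndFor
\State \Return $\widehat A^{(1)},\ldots,\widehat A^{(d)}$, which represent $\widehat\calT=\sum_\ell\widehat a^{(1)}_\ell\circ\cdots\circ\widehat a^{(d)}_\ell$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C_0,C_2,\epsilon_0>0$ for which the following holds when $n$ is sufficiently large. Assume that
\begin{enumerate}
\item[(a)] $3\le d\le n$ and $r\le cn$,
\item[(b)] $A^{(1)},\ldots,A^{(d)}$ are independent standard random matrices,
\item[(c)] $1/\chi\le|\lambda_\ell|\le\chi$ for all $\ell$, for a known $\chi\ge2$.
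\end{enumerate}
Let $m=\lceil C_0(r+\log n)\rceil$ and $s=\max\{d,\lceil\log^9n\rceil\}$, and let $w$ be the least multiple of $m$ with $w^2s\ge dnm$. Then
\[|\Omega|=O\big(dn(r+\log n)+r^2\log^9n\big).\]
With probability at least $1-1/n$, simultaneously for all $0<\nu\le(n\chi)^{-C_2d}$ and all $\calM$ that satisfy \eqref{eq:model} with $\epsilon_0$ in place of $\epsilon$, the output of Algorithm~\ref{alg:complete} satisfies
\[\|\widehat\calT-\calT\|\le(n\chi)^{C_2d}\,\nu .\]
The runtime is polynomial in $n$ and $\log(\chi/\nu)$.
\end{theorem}

If $\calN=0$, we can take $\nu$ as small as we like, so $b$ bits of accuracy cost time polynomial in $n$, $b$ and $\log\chi$. For random signs and integer weights, rounding then gives every entry of $\calT$ exactly. With Gaussian factors the tensor has $r(dn-d+1)$ free parameters, so $\Omega(dnr)$ samples are needed even when nothing is corrupted. Theorem~\ref{thm:main} meets this bound for $\log n\le r\le n/\log^9n$.

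The theorem has some limitations. The constants $c$ and $\epsilon_0$ from our proof are very small and the degree $D$ is very large, so the algorithm is not a practical one. Dense noise may be amplified by the factor $(n\chi)^{C_2d}$, whereas the factor in Theorem~\ref{thm:repair} is $8$. We also do not know whether most of the tensor can be recovered efficiently when a small fraction of the slices through the bread is corrupted completely.

\section{General Results}\label{sec:general}
\subsection{Deterministic Factors}
Randomness enters Theorem~\ref{thm:main} only through the assumptions of the next theorem. Apart from a bound on their size, the rows of $A^{(k)}$ outside $Q_k$ are arbitrary.

\begin{theorem}\label{thm:general}
Let $m,w,s$ satisfy \eqref{eq:balance}. Let $A,B,C$ be the rows $Q_1,Q_2,Q_3$ of $A^{(1)},A^{(2)},A^{(3)}$, with their columns normalized. Assume that
\begin{enumerate}
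\item[(a)] $A,B,C$ satisfy the assumptions of Theorem~\ref{thm:repair} with parameters $\kappa,\gamma,K$,
\item[(b)] for each block $I$, the matrices $\sqrt{w/m}\,A_{I,:}$ and $\sqrt{w/m}\,B_{I,:}$ are $(\gamma,\rho)$-spread and have $r$-th singular value at least $1/\kappa$,
\item[(c)] for a known $\chi\ge2$, all weights and all entries of the factor matrices have magnitude at most $\chi$, while the weights and the entries in the rows $Q_k$ of each $A^{(k)}$ have magnitude at least $1/\chi$.
\end{enumerate}
Then there is a constant $C_3=C_3(\kappa,\gamma,K)$ for which the following holds with probability at least $1-n^{-2}$ over the two random vectors in Jennrich's algorithm. For all $0<\nu\le(n\chi)^{-C_3d}$ and all $\calM$ that satisfy \eqref{eq:model} with $\epsilon/3$ in place of $\epsilon$, the output of Algorithm~\ref{alg:complete} satisfies $\|\widehat\calT-\calT\|\le(n\chi)^{C_3d}\nu$. For fixed $\kappa,\gamma,K$, the runtime is polynomial in $n$, $d$ and $\log(\chi/\nu)$.
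\end{theorem}

\subsection{Comparison with Matrices}
In the planted sparse vector problem, we are given
\[\begin{bmatrix}M_1\\M_2\end{bmatrix}=\begin{bmatrix}G_1&v_1\\G_2&v_2\end{bmatrix}O ,\]
where $G_1,G_2\in\R^{n\times r}$ are independent Gaussian matrices, $v_1,v_2\in\R^n$ each have at most $\epsilon n$ nonzero entries, and $O$ is an unknown orthogonal matrix. The goal is to find the sparse vector. For a small constant $\epsilon$, polynomial time algorithms are known up to about $r=\sqrt n$ \cite{bks,hsss}. Lower bounds against low-degree polynomials suggest that this is the limit \cite{mw}. Lattice methods go further, but they need the entries of the sparse vector to lie in a discrete set \cite{zswb}.

\begin{proposition}
Any algorithm that recovers $G_1G_2^T$ from every corruption with $\epsilon$-sparse support also recovers $v_1v_2^T$ from $M_1,M_2$, with the same accuracy and success probability, at the extra cost of one matrix product and one subtraction.
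\end{proposition}
\begin{proof}
We have $M_1M_2^T=G_1G_2^T+v_1v_2^T$, and $v_1v_2^T$ has at most $\epsilon n$ nonzero entries in each row and column. Run the algorithm on $M_1M_2^T$ and subtract its output.
\end{proof}

If the planted problem is hard for $r\gg\sqrt n$, then Theorem~\ref{thm:main} has no analogue for $d=2$, even with all entries observed. Under that conjecture, the third mode makes error correction computationally easier.

\appendix
\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:repair}}
Extend $A$ to a square matrix $G$ by appending an orthonormal basis for the orthogonal complement of its column space. Extend $B$ to $H$ in the same way. The matrices $G$ and $H$ have unit columns and singular values in $[1/\kappa,\kappa]$. Set $c_p=0$ for $p>r$. We say that a tensor is in \emph{adapted coordinates} after $G^{-1}$ and $H^{-1}$ have been applied in modes $1$ and $2$. Passing to or from these coordinates multiplies norms by at most $\kappa^2$.

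\subsubsection{The tangent space has little energy on sparse sets}
Let $\bbT$ be the linear space of all tensors $[[F_1,B,C]]+[[A,F_2,C]]+[[A,B,F_3]]$. It contains $\calT$. In adapted coordinates, it is spanned by the tensors
\begin{equation}\label{eq:span}
f\circ e_p\circ c_p,\qquad e_p\circ f\circ c_p,\qquad e_p\circ e_p\circ f,
\end{equation}
where $p\le r$ and $f$ is any vector of the appropriate length.

\begin{lemma}\label{lem:tangent}
If $\calD\in\bbT$ and $\Psi$ is $\gamma^2$-sparse, then $\|\calD_\Psi\|\le6\kappa^4\rho\|\calD\|$.
\end{lemma}
\begin{proof}
Let $\calD'$ be $\calD$ in adapted coordinates. Unless $p=q\le r$, the fiber $\calD'_{p,q,:}$ lies in the span of $c_p$ and $c_q$, by \eqref{eq:span}. Write this fiber as $E_{pq}c_q+E'_{qp}c_p$, omitting any term whose vector is zero. By assumption (c), $E_{pq}^2+(E'_{qp})^2\le2\|\calD'_{p,q,:}\|^2$. For $p\le r$, set $E_{pp}=E'_{pp}=0$ and let $\calD'_{p,p,:}$ be column $p$ of $F_3$. With $F_1=GE$ and $F_2=HE'$, we get
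\[\calD=[[F_1,B,C]]+[[A,F_2,C]]+[[A,B,F_3]],\qquad\|F_j\|\le\sqrt2\,\kappa^3\|\calD\| .\]

A mode-$1$ slice of the first term is $B\diag(f)C^T$, where $f$ is a row of $F_1$. Column $k$ of this slice is $B(f*C_{k,:})$. Call the column heavy if more than a $\gamma$ fraction of its positions lie in $\Psi$. There are at most $\gamma n_3$ heavy columns. By assumptions (a) and (b), the squared norm of the slice on $\Psi$ is at most
\[\rho^2\sum_k\|f*C_{k,:}\|^2+\kappa^2\sum_pf_p^2\sum_{k\text{ heavy}}C_{kp}^2\le2\kappa^2\rho^2\|f\|^2 .\]
So the first term has norm at most $\sqrt2\kappa\rho\|F_1\|$ on $\Psi$. The same argument applies to the mode-$2$ slices $A\diag(f)C^T$ of the second term and the mode-$3$ slices $A\diag(f)B^T$ of the third. Adding the three bounds proves the lemma.
\end{proof}

\subsubsection{Decomposing the error of the relaxation}
For polynomials $f,g$ in the unknowns, write $f\preccurlyeq g$ if $g-f$ is a sum of squares plus a polynomial combination of the equations (P1)--(P4), with all terms of degree $O(J)$. This implies $\pE f\le\pE g$. We use the following standard rules.
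\begin{itemize}
\item The polynomials $f\succcurlyeq0$ are closed under sums and products.
\item The Cauchy--Schwarz inequality holds for vectors of polynomials. So does $\|Mf\|^2\preccurlyeq\|M\|_\op^2\|f\|^2$ for a constant matrix $M$.
\item Vectors of polynomials may be substituted into the quadratic forms in (P2), and for $\xi$ in (P4).
\item If $0\preccurlyeq f\preccurlyeq1$ and the univariate polynomial $P$ is nonnegative on $[0,1]$, then $P(f)\succcurlyeq0$. This follows from the Markov--Luk\'acs theorem.
\end{itemize}
Below, products are nested a bounded number of times, and the last rule is used only with $\deg f=4$ and $\deg P=O(J)$. Hence all degrees stay $O(J)$.

\begin{lemma}\label{lem:split}
Let $\Delta=\calX-\calT$. There are tensors $\calD,\calR,\calF$ with polynomial entries such that $\Delta=\calD+\calR+\calF$, all coefficients of $\calD$ lie in $\bbT$, and, for every $\delta$-sparse set $\Psi$,
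\[\|\calR\|^2\preccurlyeq(0.02)^2\|\Delta\|^2,\qquad\|\calF\|^2\preccurlyeq(2000\kappa^{11})^2\|\Delta\|^2,\qquad\|\calF_\Psi\|^4\preccurlyeq(0.002)^4\|\Delta\|^4 .\]
\end{lemma}

The tensor $\calF$ collects the terms of $\calX$ that are far from every term of $\calT$, and (P4) controls it. We expand the other terms around the true ones. The first order part of this expansion goes into $\calD$, and the remainder is $\calR$.

\begin{proof}
\textbf{Step 1: measuring the distance to the true terms.} Let $\alpha_\ell=G^{-1}x_\ell$ and $\beta_\ell=H^{-1}y_\ell$. By (P1) and (P2), for every vector $f$ of polynomials,
\begin{equation}\label{eq:frame}
\|\alpha_\ell\|^2\preccurlyeq\kappa^2,\qquad\sum_\ell\langle\alpha_\ell,f\rangle^2\preccurlyeq\kappa^4\|f\|^2,\qquad\sum_\ell\alpha_{\ell p}^2\preccurlyeq\kappa^4 ,
\end{equation}
and the same bounds hold for $\beta$. Define $z_\ell^{(p)}=z_\ell-\langle z_\ell,c_p\rangle c_p$, and put
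\[\theta_\ell=\sum_{p\le n_1}\alpha_{\ell p}^2\|z_\ell^{(p)}\|^2+\sum_{p\le n_2}\beta_{\ell p}^2\|z_\ell^{(p)}\|^2,\qquad\Theta=\sum_\ell t_\ell^2\theta_\ell .\]
Then $0\preccurlyeq\theta_\ell\preccurlyeq2\kappa^2$.

Apply $G^{-1}$ to $\Delta$ in mode $1$. Then, for each $p$, apply the projection $I-c_pc_p^T$ in mode $3$ to the $p$-th mode-$1$ slice. The combined linear map has norm at most $\kappa$ and annihilates $\calT$. The $p$-th slice of the image of $\Delta$ is therefore $\sum_\ell t_\ell\alpha_{\ell p}\,y_\ell\circ z_\ell^{(p)}$. Since $Y^TY\succeq\kappa^{-2}I$, we obtain
\[\kappa^{-2}\sum_{\ell,p}t_\ell^2\alpha_{\ell p}^2\|z_\ell^{(p)}\|^2\preccurlyeq\kappa^2\|\Delta\|^2 .\]
Exchanging modes $1$ and $2$ and adding the two bounds gives
\begin{equation}\label{eq:Theta}
\Theta\preccurlyeq2\kappa^4\|\Delta\|^2 .
\end{equation}

\textbf{Step 2: consequences for a single term.} In this step we drop the subscript $\ell$. For $p\ne q$, assumption (c) gives $\|c_pc_p^T+c_qc_q^T\|_\op\le1+\rho$, so $1\preccurlyeq2\|z^{(p)}\|^2+2\|z^{(q)}\|^2$. Multiply this by $\alpha_p^2\alpha_q^2$ or by $\alpha_p^2\beta_q^2$, sum, and use \eqref{eq:frame}. The result is
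\begin{equation}\label{eq:offdiag}
\sum_{p\ne q}\alpha_p^2\alpha_q^2\preccurlyeq4\kappa^2\theta,\qquad\sum_{p\ne q}\alpha_p^2\beta_q^2\preccurlyeq4\kappa^2\theta .
\end{equation}
For $p\le r$, define
\[u_p=\alpha_p(\alpha-\alpha_pe_p),\qquad v_p=\alpha_p(\beta-\beta_pe_p),\qquad\omega_p=\alpha_pz^{(p)},\]
and let $U,V,W$ be the matrices with these columns. By \eqref{eq:offdiag} and the definition of $\theta$,
\begin{equation}\label{eq:UVW}
\|U\|^2\preccurlyeq4\kappa^2\theta,\qquad\|V\|^2\preccurlyeq4\kappa^2\theta,\qquad\|W\|^2\preccurlyeq\theta .
\end{equation}

Next let $\pi=\sum_{p\le r}\alpha_p^2$. The matrix $L=G^TG-I$ has zero diagonal and $\|L\|_\op\le\kappa^2$. The constraint $\|G\alpha\|^2=1$ reads
\[1-\pi=\sum_{p>r}\alpha_p^2+\alpha^TL\alpha .\]
For $p>r$ we have $z^{(p)}=z$, so $(\sum_{p>r}\alpha_p^2)^2\preccurlyeq\kappa^2\theta$. For the other term we use the usual decoupling identity $\alpha^TL\alpha=4\,\E_I\,\alpha_I^TL\alpha_{I^c}$, where $I$ is a uniformly random subset of $[n_1]$. By Cauchy--Schwarz and \eqref{eq:offdiag},
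\[(\alpha^TL\alpha)^2\preccurlyeq16\kappa^4\,\E_I\|\alpha_I\|^2\|\alpha_{I^c}\|^2=4\kappa^4\sum_{p\ne q}\alpha_p^2\alpha_q^2\preccurlyeq16\kappa^6\theta .\]
Hence $(1-\pi)^2\preccurlyeq34\kappa^6\theta$.

Finally let $\tau=\theta/(2\kappa^2)$ and $\phi=(1-\tau)^J$. For real $\tau\in[0,1]$ we have $\phi^2\le1$, $\tau\phi^2\le1/(2J)$ and $(1-\phi)^2\le J\tau$. Since $1-\phi\pi=(1-\phi)+\phi(1-\pi)$ and $1/J\le\rho$, it follows that
\begin{equation}\label{eq:cutoff}
\phi^2\preccurlyeq1,\qquad\phi^2\theta^2\preccurlyeq\kappa^2\rho\,\theta,\qquad(1-\phi\pi)^2\preccurlyeq(J+68\kappa^6)\theta .
\end{equation}\textbf{Step 3: the far terms.} Let $\xi_\ell=t_\ell(1-\phi_\ell\pi_\ell)$ and $\calF=\sum_\ell\xi_\ell\,x_\ell\circ y_\ell\circ z_\ell$. We have $J+68\kappa^6\le2\cdot10^6\kappa^{16}$, so \eqref{eq:Theta} and \eqref{eq:cutoff} give
\[\|\xi\|^2\preccurlyeq(2000\kappa^{10})^2\|\Delta\|^2 .\]
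The constraints (P1) and $X^TX\preceq\kappa^2I$ give $\|\calF\|^2\preccurlyeq\kappa^2\|\xi\|^2$. By Cauchy--Schwarz and (P4),
\[\|\calF_\Psi\|^4\preccurlyeq|\Psi|\sum_{i,j,k}\calF_{ijk}^4\preccurlyeq\delta K\|\xi\|^4\preccurlyeq(2000\kappa^{10}\rho)^4\|\Delta\|^4 .\]
This proves both claims about $\calF$.

\textbf{Step 4: the near terms.} Put $g_\ell=t_\ell\phi_\ell$. In adapted coordinates,
\[\calX-\calF=\sum_\ell g_\ell\sum_{p\le r}\alpha_{\ell p}^2\,\alpha_\ell\circ\beta_\ell\circ z_\ell .\]
In the summand with index $p$, split off the multiples of $e_p$ from $\alpha$ and $\beta$, and the multiple of $c_p$ from $z$. Modulo the tensors in \eqref{eq:span}, this gives
\[\alpha_p^2\,\alpha\circ\beta\circ z\equiv u_p\circ v_p\circ z+\alpha_p\,e_p\circ v_p\circ\omega_p+\beta_p\,u_p\circ e_p\circ\omega_p .\]
Let $\calR$ be the tensor that equals $\calR_1+\calR_2+\calR_3$ in adapted coordinates, where
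\[\calR_1=\sum_\ell g_\ell\,(U_\ell V_\ell^T)\circ z_\ell,\quad\calR_2=\sum_{\ell,p}g_\ell\alpha_{\ell p}\,e_p\circ v_{\ell p}\circ\omega_{\ell p},\quad\calR_3=\sum_{\ell,p}g_\ell\beta_{\ell p}\,u_{\ell p}\circ e_p\circ\omega_{\ell p}.\]
Then all coefficients of $\calD:=\Delta-\calF-\calR$ lie in $\bbT$. It remains to bound $\calR$.

The parts of $\calR_2$ with different $p$ are orthogonal. Applying Cauchy--Schwarz to the sum over $\ell$, and then \eqref{eq:frame}, \eqref{eq:UVW} and \eqref{eq:cutoff}, we get
\[\|\calR_2\|^2\preccurlyeq\sum_p\Big(\sum_\ell\alpha_{\ell p}^2\Big)\sum_\ell g_\ell^2\|v_{\ell p}\|^2\|\omega_{\ell p}\|^2\preccurlyeq\kappa^4\sum_\ell g_\ell^2\|V_\ell\|^2\|W_\ell\|^2\preccurlyeq4\kappa^8\rho\,\Theta .\]
The same bound holds for $\calR_3$.

For $\calR_1$, we expand
\[\|\calR_1\|^2=\sum_{\ell,k}g_\ell g_k\,\langle U_k^TU_\ell,V_k^TV_\ell\rangle\,\langle z_\ell,z_k\rangle .\]
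The terms with $\ell=k$ contribute at most $\sum_\ell g_\ell^2\|U_\ell\|^2\|V_\ell\|^2\preccurlyeq16\kappa^6\rho\,\Theta$. For $\ell\ne k$, write $\zeta=\langle z_\ell,z_k\rangle$, $F=g_\ell U_k^TU_\ell$ and $F'=g_kV_k^TV_\ell$. By (P3),
\[\tfrac\rho2\big(\|F\|^2+\|F'\|^2\big)-\zeta\langle F,F'\rangle=\tfrac14(\rho-\zeta)\|F+F'\|^2+\tfrac14(\rho+\zeta)\|F-F'\|^2\succcurlyeq0 .\]
Moreover, by \eqref{eq:frame}, every vector $f$ of polynomials satisfies
\[\sum_k\|U_k^Tf\|^2=\sum_{k,p}\alpha_{kp}^2\big(\langle\alpha_k,f\rangle-\alpha_{kp}f_p\big)^2\preccurlyeq2\kappa^2\sum_k\langle\alpha_k,f\rangle^2+2\kappa^2\sum_{k,p}\alpha_{kp}^2f_p^2\preccurlyeq4\kappa^6\|f\|^2 .\]
The same bound holds for the $V_k$, with $\beta$ in place of $\alpha$ inside the parentheses. Apply these two bounds to the columns of $U_\ell$ and of $V_k$, respectively. The terms with $\ell\ne k$ then contribute at most
\[\tfrac\rho2\cdot4\kappa^6\sum_\ell g_\ell^2\big(\|U_\ell\|^2+\|V_\ell\|^2\big)\preccurlyeq16\kappa^8\rho\,\Theta .\]
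Thus $\|\calR_1\|^2\preccurlyeq32\kappa^8\rho\,\Theta$. Returning to the original coordinates and using \eqref{eq:Theta}, we conclude that
\[\|\calR\|^2\preccurlyeq\kappa^4\cdot3\,(32+4+4)\kappa^8\rho\,\Theta\preccurlyeq240\kappa^{16}\rho\|\Delta\|^2\preccurlyeq(0.02)^2\|\Delta\|^2 .\qedhere\]
\end{proof}

\subsubsection{The error of the relaxation has little energy on sparse sets}
Call a real tensor $\calE$ \emph{$\sigma$-good} if $\|\calE\|\le\sigma$ and $\|\calE_\Psi\|\le\sigma/10$ for every $\delta$-sparse set $\Psi$.

\begin{lemma}\label{lem:good}
For every pseudoexpectation for (P1)--(P4) of degree $D$, the tensor $\pE\calX-\calT$ is $\sigma$-good with $\sigma=(\pE\|\Delta\|^4)^{1/4}$.
\end{lemma}
\begin{proof}
For a vector $f$ of polynomials of degree at most $D/4$, we have $\|\pE f\|^2\le\pE\|f\|^2\le(\pE\|f\|^4)^{1/2}$. Hence $\|\pE\Delta\|\le\sigma$, and Lemma~\ref{lem:split} gives
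\[\|\pE\calR\|\le0.02\sigma,\qquad\|\pE\calF\|\le2000\kappa^{11}\sigma,\qquad\|(\pE\calF)_\Psi\|\le0.002\sigma .\]
It follows that $\|\pE\calD\|\le2002\kappa^{11}\sigma$. Now $\pE\calD$ is an ordinary tensor in $\bbT$, so Lemma~\ref{lem:tangent} applies to it. We get $\|(\pE\calD)_\Psi\|\le6\cdot2002\,\kappa^{15}\rho\,\sigma\le0.013\sigma$. The three contributions on $\Psi$ add up to at most $\sigma/10$.
\end{proof}

\subsubsection{Discarding suspicious entries}
The argument for the next lemma follows \cite{ypcc}.

\begin{lemma}\label{lem:trim}
If $\calE=\widehat\calT-\calT$ is $\sigma$-good at the start of a round, then $\|\calM'-\calT\|\le0.2\sigma+1.1\nu$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the support of $\calS$, and let $\Psi$ be the set chosen in line 4. Then
\[\calM'-\calT=\calE_{\Psi\cup\Gamma}+(\calM-\widehat\calT)_{\Gamma\setminus\Psi}+\calN_{(\Psi\cup\Gamma)^c}.\]
The set $\Psi\cup\Gamma$ is $302\epsilon$-sparse and $302\epsilon=\delta$, so the first term has norm at most $\sigma/10$. The third has norm at most $\nu$.

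Each position in $\Gamma\setminus\Psi$ is unmarked in at least one of its slices $\Sigma$. More than $301\epsilon|\Sigma|$ positions of $\Sigma$, counting this one, have a residual $|\calM-\widehat\calT|$ that is at least as large. At least $300\epsilon|\Sigma|$ of them lie outside $\Gamma$, where $\calM-\widehat\calT=\calN-\calE$. So the squared residual at our position is at most $\|(\calN-\calE)_\Sigma\|^2/(300\epsilon|\Sigma|)$. The slice $\Sigma$ contains at most $\epsilon|\Sigma|$ positions of $\Gamma$. Summing over the slices of all three modes gives
\[\|(\calM-\widehat\calT)_{\Gamma\setminus\Psi}\|^2\le\tfrac3{300}\|\calN-\calE\|^2\le\tfrac1{100}(\sigma+\nu)^2 .\]
The triangle inequality finishes the proof.
\end{proof}

\subsubsection{Putting it all together}
The initial error is $-\calT\in\bbT$, and $\|\calT\|\le\kappa\Lambda$. By Lemma~\ref{lem:tangent}, this error is $\kappa\Lambda$-good.

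Suppose the error is $\sigma$-good at the start of a round, and let $e=\|\calM'-\calT\|$. By assumptions (b)--(d), the true decomposition extends to a solution of (P1)--(P4). Evaluation at this solution is a pseudoexpectation with objective value $e^4$. So the pseudoexpectation found in line 6 satisfies $\pE\|\calX-\calM'\|^4\le e^4+\nu^4$, and therefore
\[\pE\|\Delta\|^4\le8\,\pE\|\calX-\calM'\|^4+8e^4\le16(e+\nu)^4 .\]
By Lemmas~\ref{lem:good} and~\ref{lem:trim}, the next error is $(0.4\sigma+4.2\nu)$-good. After $k$ rounds, the error thus has norm at most $0.4^k\kappa\Lambda+7\nu$. For the number of rounds in Algorithm~\ref{alg:repair}, this is at most $8\nu$.\qed

\subsection{Runtime of Algorithms~\ref{alg:repair} and~\ref{alg:complete}}\label{sec:runtime}
Let $N=n_1n_2n_3$, and fix $\kappa,\gamma,K$. The system (P1)--(P4) has $N^{O(1)}$ unknowns and equations. Each round of Algorithm~\ref{alg:repair} therefore sorts the slices and solves one semidefinite program of size $N^{O(D)}$.

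These programs need not be solved exactly. Rescale so that $\Lambda=1$, and assume $\nu\le\kappa$, since otherwise there are no rounds. The true solution has coordinates of size $N^{O(1)}$, so we may restrict all pseudomoments to have size $N^{O(D)}$. In time polynomial in $N$ and $\log(1/\eta)$, the ellipsoid method then finds a functional that violates the constraints by at most $\eta$ and has objective value at most $e^4+\eta$. The identities in our proof have coefficients of total size $N^{O(D)}$, so each inequality between pseudoexpectations is off by at most $N^{O(D)}\eta$. The choice $\eta=\nu^4N^{-O(D)}$ therefore affects only the constant $8$.

Algorithm~\ref{alg:complete} calls Algorithm~\ref{alg:repair} once, with $N=w^2s\le n^3$ and $\log\Lambda=O(d\log(n\chi))$. It then runs Jennrich's algorithm once and solves at most $dn$ linear programs of size $O(mr)$.

\subsection{Proof of Theorem~\ref{thm:general}}
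In this proof, $P$ denotes a quantity of the form $(n\chi)^{O(d)}$ that may increase from line to line. We take $C_3$ large enough that each error $P\nu$ below is as small as the argument requires.

\subsubsection{Counting corruptions}
If $i\notin Q_k$, the slice with index $i$ in mode $k$ meets $\Omega$ exactly in $\Omega_{k,i}$. So this segment has at most $\epsilon m/3$ corrupted entries.

Now fix a mode $j\le3$ and an index in $Q_j$, and count the filling entries in the corresponding slice. Consider the segments $\Omega_{k,i}$ for one mode $k\ne j$. If $j=k'$, then at most $\lceil nm/w\rceil$ of them meet the slice, in one position each. Otherwise at most $\lceil n/|Q_j|\rceil$ of them meet it, in $m$ positions each. In both cases they contribute at most $2nm/|Q_j|$ positions. By \eqref{eq:balance}, the total over all $k$ is at most $2w^2s/|Q_j|$, which is twice the number of bread entries in the slice. Hence the corrupted positions in the bread form an $\epsilon$-sparse subset of the bread.

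\subsubsection{Learning the factors of the bread}
Rescale the columns of the factor matrices so that $A^{(1)}$ and $A^{(2)}$ agree with $A$ and $B$ on the rows $[w]$, and so that the first row of $A^{(k)}$ consists of ones for $k\ge4$. Absorb the weights and the scale factors into $A^{(3)}$. By assumption (c), the entries of $A^{(3)}$ now have magnitude at most $P$, and those of the other factor matrices have magnitude at most $\chi^2$. All entries in the rows $Q_k$ have magnitude at least $1/P$.

With respect to $A,B,C$, the weights of the bread have magnitude at least $\chi^{-d-1}$, and their Euclidean norm is at most $\Lambda=n^2\chi^{d+1}$. We run Algorithm~\ref{alg:repair} with this $\Lambda$. By Theorem~\ref{thm:repair}, line 1 recovers the bread with error at most $8\nu$. On the event of Lemma~\ref{lem:jennrich}, lines 2 and 3 then recover the rows $Q_k$ of every $A^{(k)}$ with error at most $P\nu$. This holds after a permutation of the terms and sign changes that leave $\calT$ unchanged.

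\subsubsection{Learning the remaining rows}
Let $f$ be row $i\notin Q_k$ of $A^{(k)}$. The entries of $\calT$ on $\Omega_{k,i}$ form the vector $F(h*f)$. Here $F$ is one of the matrices in assumption (b), and $h$ is $\sqrt{m/w}$ times the entrywise product of the rows $A^{(j)}_{i_j,:}$ over $j\notin\{k,k'\}$. At most two of these rows differ from the all-ones vector, so the entries of $h$ have magnitudes between $1/P$ and $P$.

The algorithm uses estimates $\widehat F$ and $\widehat h$ with errors at most $P\nu$. So $\widehat F$ is $(\gamma,1/(4\kappa))$-spread, and its $r$-th singular value is at least $1/(2\kappa)$. The observations on $\Omega_{k,i}$ equal $\widehat F(\widehat h*f)$, plus a vector of norm at most $P\nu$, plus a vector with at most $\epsilon m/3\le\gamma m/16$ nonzero entries. By Lemma~\ref{lem:lad}, line 5 recovers $\widehat h*f$, and hence $f$, with error at most $P\nu$.

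Each entry of $\calT$ is a sum of $r$ products of $d$ numbers. One of these numbers has magnitude at most $P$, the others have magnitude at most $\chi^2$, and each is known to within $P\nu\le1$. Therefore $\|\widehat\calT-\calT\|\le(n\chi)^{O(d)}\nu$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Take $\kappa=2$, take $\gamma,K,C_0$ from Lemma~\ref{lem:random}, and let $\epsilon_0=\epsilon/3$. For small $c$ and large $n$ we have $m\le n/4$. Since $s\ge d$,
\[w\le m+\sqrt{dnm/s}\le m+\sqrt{nm}\le n,\]
so \eqref{eq:balance} holds. Also $w^2\ge dnm/s\ge n/\lceil\log^9n\rceil$, so $w\ge\log^9n$ for large $n$. The number of samples is at most
\[w^2s+dnm\le2m^2s+3dnm=O\big(dn(r+\log n)+r^2\log^9n\big).\]
By Lemma~\ref{lem:random}, assumptions (a) and (b) of Theorem~\ref{thm:general} fail with probability at most $n^{-2}$. The factor matrices have at most $n^3$ entries in total. Except with probability $2n^{-2}$, all of these have magnitudes in $[n^{-5},n^5]$. Then assumption (c) holds with $\max\{\chi,n^5\}$ in place of $\chi$. Theorem~\ref{thm:general} now gives the result, with total failure probability at most $4n^{-2}\le1/n$.\qed

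\section{Misc Lemmas}

\begin{lemma}\label{lem:random}
Let $\kappa=2$. There are absolute constants $\gamma,K,C_0$ for which the following holds when $n$ is sufficiently large. Suppose that $m\ge C_0(r+\log n)$ divides $w$, and that $w$ and $s$ lie between $\log^9n$ and $n$. Let $A,B\in\R^{w\times r}$ and $C\in\R^{s\times r}$ be obtained from independent standard random matrices by normalizing the columns. Then, with probability at least $1-n^{-2}$, they satisfy assumptions (a)--(d) of Theorem~\ref{thm:repair} and assumption (b) of Theorem~\ref{thm:general}.
\end{lemma}
\begin{proof}
\textbf{Conditioning and spread.} Let $M$ be an $h\times r$ standard random matrix. By \cite[Theorems 4.4.5 and 4.6.1]{vershynin}, each of the following holds with probability at least $1-2e^{-u^2}$: we have $\|M\|_\op=O(\sqrt h+\sqrt r+u)$, and all $r$ singular values of $M$ are within $O(\sqrt r+u)$ of $\sqrt h$.

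Suppose $h\ge C_0(r+\log n)$ with $C_0$ large. Except with probability $n^{-5}$, the singular values of $M/\sqrt h$ lie in $[0.9,1.1]$, and hence so do its column norms. There are at most $(e/\gamma)^{\gamma h}$ sets of $\lfloor\gamma h\rfloor$ rows. So, except with probability $n^{-5}$, all of the corresponding submatrices have operator norm
\[O\Big(\sqrt{\gamma h\log(e/\gamma)}+\sqrt r+\sqrt{\log n}\Big).\]
This is at most $\rho\sqrt h/2$ when $\gamma$ is small and $C_0$ is large. Apply these facts with $h=w$ to the first two matrices, and with $h=m$ to each of their blocks. This gives all of the conditioning and spread claims for $A$ and $B$.

\textbf{Moments of the columns.} Replace by zero every entry of the three unnormalized matrices whose square exceeds $L=20\log n$. Except with probability $n^{-5}$, this changes nothing. The new entries are independent and symmetric. Their variance is at most $1$ and tends to $1$, and their fourth moment is at most $3$. Each matrix has at least $\log^9n$ rows. By Hoeffding's inequality, except with probability $n^{-5}$, the averages over the rows $g$ of each matrix satisfy
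\[\operatorname{avg}g_\ell^2=1+o(1),\qquad\operatorname{avg}g_\ell^4\le3+o(1),\qquad\operatorname{avg}g_\ell g_k=o(1)\]
uniformly over $\ell\ne k$. This gives (c). It also gives $\sum_kC_{k\ell}^4\le4/s$. By Cauchy--Schwarz, any $\gamma s$ entries of a column of $C$ have squared norm at most $2\sqrt\gamma$. Taking $\gamma\le\rho^4/4$ completes the proof of (a).

\textbf{The certificate.} For $g\in\R^r$, write $\check g=(g_\ell g_k)_{\ell<k}$. Let $M_j$ be the average of $\check g\check g^T$ over the $h_j$ rows of the $j$-th matrix. By the moment bounds, the diagonal entries of $M_j$ are at most $4$.

We use the matrix Chernoff bound \cite{tropp} in the following form. Suppose that independent positive semidefinite matrices of dimension $N$ each have norm at most $R$, and that the mean of their sum has norm at most $\mu$. Then, for $u\ge e^2\mu$, the sum has norm at least $u$ with probability at most $Ne^{-u/R}$.

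For a fixed positive semidefinite matrix $S$, we can write $S*M_j=h_j^{-1}\sum_g\diag(\check g)\,S\diag(\check g)$. The summands are independent and have norm at most $L^2\|S\|_\op/h_j$. The mean is diagonal, with entries at most those of $S$. So, except with probability $n^{-5}$,
\[\|S*M_j\|_\op\le e^2\max_iS_{ii}+\frac{7L^2\log n}{h_j}\|S\|_\op .\]
Apply this for $j=1,2,3$ in turn, starting from the all-ones matrix, whose norm is at most $r^2$. Since $7L^2\log n\le h_j$, $w\ge r$ and $s\ge\log^9n$, we obtain
\[\|M_1*M_2*M_3\|_\op=O\Big(1+\frac{r^2\log^9n}{w^2s}\Big)=O(1).\]
Now let $g$ range over the $w^2s$ entrywise products of one row from each matrix. The average of $\check g\check g^T$ is then $M_1*M_2*M_3$, and the average of each $g_\ell^2g_k^2$ is at most $64$. From $\langle g,\xi\rangle^2=\sum_\ell g_\ell^2\xi_\ell^2+2\langle\check g,\check\xi\rangle$ we get
\[\operatorname{avg}\langle g,\xi\rangle^4\le2\sum_{\ell,k}\xi_\ell^2\xi_k^2\operatorname{avg}(g_\ell^2g_k^2)+8\,\check\xi^T(M_1*M_2*M_3)\check\xi\le O(1)\|\xi\|^4 .\]
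In both inequalities, the difference of the two sides is a sum of squares in $\xi$. The second term of \eqref{eq:cert} is this average with each $\xi_\ell$ multiplied by a normalizing factor $1+o(1)$. This proves (d). The failure probabilities add up to $O(n^{-4})$.
\end{proof}

The next lemma is a form of the stability results in \cite{gvx,bcmv}. We include the argument to fix the algorithm and the dependence on the weights.

\begin{lemma}\label{lem:jennrich}
Let $\calT$ satisfy assumptions (b) and (c) of Theorem~\ref{thm:repair}, with all side lengths at most $n$ and $1/\Lambda\le|\lambda_p|\le\Lambda$. There is a $P=(2n\kappa\Lambda)^{O(1)}$ for which the following holds with probability at least $1-n^{-2}$. For every $\widehat\calT$ with $\|\widehat\calT-\calT\|\le\nu\le1/P$, Jennrich's algorithm recovers $A$, $B$ and $C\diag(\lambda)$ with error at most $P\nu$, up to a permutation of the terms and sign changes that preserve each term.
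\end{lemma}
\begin{proof}
We let $P$ increase from line to line. Let $g,g'$ be the two Gaussian vectors, and put $\mu_p=\langle g,c_p\rangle/\langle g',c_p\rangle$. Given $g'$, each $\mu_p$ and each difference $\mu_p-\mu_q$ is a Gaussian variable with variance at least $\|g'\|^{-2}$, by (c). So, with the stated probability, $\|g\|,\|g'\|\le P$, all $|\langle g',c_p\rangle|\ge1/P$, and the numbers $0,\mu_1,\ldots,\mu_r$ are at least $1/P$ apart. With $G$ as in the proof of Theorem~\ref{thm:repair}, we have $T_gT_{g'}^\dagger=G\diag(\mu,0)G^{-1}$.

The algorithm truncates $\widehat T_{g'}$ to rank $r$, which at most doubles its error. Matrices $S,S'$ of equal rank satisfy $\|S^\dagger-S'^\dagger\|_\op\le3\|S^\dagger\|_\op\|S'^\dagger\|_\op\|S-S'\|_\op$ \cite{wedin}. Hence the computed product has the form $G(\diag(\mu,0)+E)G^{-1}$ with $\|E\|\le P\nu$. By Gershgorin's theorem, it has exactly one eigenvalue near each $\mu_p$, which must be real, and its other eigenvalues are near zero. The eigenvalue equation and the gaps show that the corresponding unit eigenvectors are within $P\nu$ of $\pm a_p$. These form $\widehat A$. After $\widehat A^\dagger$ is applied to $\widehat\calT$ in mode $1$, the $p$-th slice is within $P\nu$ of $\pm\lambda_pb_pc_p^T$. Its best rank one approximation gives $b_p$ and $\lambda_pc_p$, up to signs, with error at most $P\nu$.
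\end{proof}

The last lemma is the standard argument for $\ell_1$ decoding; see \cite{ct}.

\begin{lemma}\label{lem:lad}
Let $F\in\R^{m\times r}$ be $(\gamma,\eta)$-spread, with $r$-th singular value at least $2\eta>0$. Let $y=Ff+e+e'$, where $e'$ has at most $\gamma m/16$ nonzero entries. Then every minimizer $\widehat f$ of $\|y-F\widehat f\|_1$ satisfies $\|\widehat f-f\|\le4\|e\|/(\eta\sqrt\gamma)$.
\end{lemma}
\begin{proof}
Let $u=\widehat f-f$ and $v=Fu$. The $\lfloor\gamma m\rfloor$ largest entries of $v$ have norm at most $\eta\|u\|$, so the other entries have norm at least $\eta\|u\|$. Each of those has magnitude at most $\|v\|_1/(\gamma m)$, so their norm is at most $\|v\|_1/\sqrt{\gamma m}$. Hence $\|v\|_1\ge\eta\sqrt{\gamma m}\,\|u\|$.

If $\Gamma$ is the support of $e'$, then $\|v_\Gamma\|_1\le\sqrt{|\Gamma|}\,\eta\|u\|\le\|v\|_1/4$. Together with the optimality of $\widehat f$, this gives
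\[\|e'\|_1+\tfrac12\|v\|_1\le\|e'-v\|_1\le\|e'\|_1+2\|e\|_1 .\]
So $\|v\|_1\le4\sqrt m\,\|e\|$, and the claim follows.
\end{proof}

\end{document}
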